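# On the measurability needed to couple the empirical process of a Vapnik-Červonenkis class with its Gaussian bridge

Claude

*Autonomous unpublished manuscript*

## 1) Introduction.

Let $(X,\mathbf A,\mu)$ be a complete probability space. Let $\mathbf F\subset\mathbf A$ be a nonempty class of dimension at most $v\ge1$, meaning that it shatters no set of $v+1$ points. Let $P_1,\dots,P_n$ be probability measures dominated by $\mu$, with average $\bar P$. (If the $P_j$ are given first, take for $\mu$ the completion of $\bar P$.) Independent observations $\xi_j$ with laws $P_j$ determine the process

$$Z_n(A)=n^{-1/2}\sum_{j=1}^n[I_A(\xi_j)-P_j(A)].$$

By a *bridge* $G_n$ we mean a centered Gaussian process with the covariance of $Z_n$ and with paths uniformly continuous for $\bar P(A\Delta B)$. The supremum norm over $\mathbf F$ is written $\|\cdot\|_{\mathbf F}$.

Let $\phi(v,n)$ be the supremum of the Prokhorov distance between the laws of $Z_n$ and $G_n$, over all *finite* classes of dimension at most $v$ and all $P_j$. Le Cam (1988), following Massart (1986), shows that $\phi(v,n)$ tends to zero at least as fast as a power of $n$. His bound extends to infinite classes under two measurability conditions on the class of differences

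$$\mathbf D=\{A\setminus B:\ A,B\in\mathbf F\}.$$

He states it as the existence of a coupling, so that the probability space may be chosen.

We ask how much measurability is needed once that choice is allowed. We require $Z_n$ to be computed from the observations, for all $A$ at once. Replacing it by a separable modification would make the question empty.

Some condition is needed. Under the continuum hypothesis, $[0,1]$ has a well ordering with countable initial segments. These form a class of null sets of dimension one, and every finite sample lies in one of them (Durst and Dudley (1980)).

Call $N\subset X$ a *vanishing difference* if, for every finite $S\subset X$ and every $\delta>0$, there are $A,B\in\mathbf F$ with

$$\mu(A\Delta B)<\delta,\qquad S\cap(A\Delta B)=S\cap N.$$

Such a set need not be measurable. In the example above the whole interval is one. Our condition is the following.

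**(C)** *No measurable set of positive measure is covered by finitely many vanishing differences.*

We shall prove four things.

1) Under (C) one can construct the observations and a bridge so that

$$\Pr{}^*\Big\{\|Z_n-G_n\|_{\mathbf F}>\phi(v,n)+\frac{2v}{\sqrt n}\Big\}\le\phi(v,n).\tag{1}$$

Thus every universal bound for finite classes carries over, at a cost of $2v/\sqrt n$.

2) For observations with common law $\mu$, condition (C) is necessary and sufficient for Gaussian approximation on $\mathbf D$ to be possible. It is already necessary for the law of large numbers on $\mathbf D$. When it fails, the error on $\mathbf D$ is of order $\sqrt n$ on every probability space, and we find the least possible coefficient.

3) On Polish spaces with Borel laws, the validity of (1) for *all* classes of dimension at most $v$ is equivalent to a covering property of $[0,1]$. If there is a Sierpiński set of the cardinality $\mathfrak c$ of the continuum, this property holds exactly when $\mathfrak c>\aleph_v$. Hence, if ZFC is consistent, the first dimension in which a measurability condition is needed can be any positive integer, and there may be no such dimension.

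4) If Lebesgue measure has a countably additive extension to all subsets of $[0,1]$, one sequence of uniform observations serves for all V.C. classes of Lebesgue measurable sets.

Earlier work keeps the observations on the product space. Dudley (1978) gives sufficient conditions there. Krapp and Wirth (2024) and Gupta (2026) examine what the symmetrization proof requires. Talagrand (1987a, 1987b) separates a class into a regular part and a null part, and characterizes the law of large numbers without measurability assumptions. On the product space, however, the law of large numbers does not imply Gaussian approximation, even for $v=1$. An example is given in Section 5. Pestov (2011) removes measurability from a different problem, the existence of a learning rule, under Martin's axiom. The present question does not seem to have been raised.

Our proof replaces the product measure by an iterated finitely additive mean. This is modeled on the products of Keisler measures used in model theory, where the dual class is also exploited much as in Section 2; see Hrushovski, Pillay and Simon (2013). Sections 2 to 5 use no axiom beyond ZFC.

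## 2) A consequence of a theorem of Haussler and Welzl.

We use four standard facts about a class of dimension at most $d$.

a) It cuts at most $(m+1)^d$ subsets from $m$ points, and at most $(em/d)^d$ if $m\ge d$ (Sauer (1972)).

b) If its members are measurable for a probability $P$, its covering numbers for $P(A\Delta B)$ grow at most polynomially (Dudley (1978)). This is a statement about finite subclasses and needs no further measurability. Such a class is therefore totally bounded, and Dudley's entropy criterion provides the continuity required of a bridge.

c) The dual class, obtained by exchanging points and sets, has dimension less than $2^{d+1}$ (Assouad (1983)).

d) For $\varepsilon>0$ there is $k=k(d,\varepsilon)$ such that, for any finitely supported probability, some $k$ points meet every member of mass at least $\varepsilon$ (Haussler and Welzl (1987)).

Identify subsets of $X$ with points of the compact space $\{0,1\}^X$. The class $\mathbf N$ of vanishing differences is closed and contains $\emptyset$. By (a) it cuts at most $(m+1)^{2v}$ subsets from $m$ points. Both $\mathbf N$ and $\mathbf D$ have dimension less than $10v$, since $(10e)^{2v}<2^{10v}$.

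Let $\mathbf I$ be the ideal of sets covered by finitely many members of $\mathbf N$. Condition (C) says that the measurable members of $\mathbf I$ are null.

**Lemma 1.** *Let $\rho$ be a finitely additive probability on all subsets of a set $W$. Let $w\mapsto N_w$ be any map from $W$ to $\mathbf N$. For every $\varepsilon>0$ the set*

$$Y=\{x:\ \rho\{w:x\in N_w\}\ge\varepsilon\}$$

*belongs to $\mathbf I$.*

Proof. By (c), the sets $W_x=\{w:x\in N_w\}$ form a class whose dimension is bounded in terms of $v$. Let $S\subset Y$ be finite. The $W_x$, $x\in S$, generate a finite algebra. Move the mass of each atom to one of its points and apply (d). This gives $w_1,\dots,w_k$ with $S\subset N_{w_1}\cup\dots\cup N_{w_k}$, where $k$ depends only on $v$ and $\varepsilon$.

Thus the closed sets $\{(N_1,\dots,N_k)\in\mathbf N^k:S\subset\bigcup N_i\}$ have the finite intersection property. A point common to all of them gives a cover of $Y$. ∎

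A *mean* on a set is a positive linear functional $M$, defined on all bounded real functions, with $M1=1$. We write $M(Y)$ for $MI_Y$.

**Lemma 2.** *Assume (C). For each $j$ there is a mean $M_j$ on $X$ that vanishes on $\mathbf I$ and satisfies $M_jf=\int f\,dP_j$ for bounded measurable $f$.*

Proof. For bounded $f$, let $p(f)$ be the infimum of $\int g\,dP_j$ over bounded measurable $g$ such that $\{f>g\}\in\mathbf I$. Measurable members of $\mathbf I$ are $P_j$-null. Hence $\inf f\le p(f)\le\sup f$, and $p(f)=\int f\,dP_j$ when $f$ is measurable. Since $\mathbf I$ is an ideal, $p$ is sublinear.

By the Hahn-Banach theorem there is a linear $M_j\le p$. It is positive, because $p(-f)\le0$ for $f\ge0$. Applying $M_j\le p$ to $f$ and $-f$ identifies it on measurable functions. For $Y\in\mathbf I$, the choice $g=0$ gives $M_j(Y)\le0$. ∎

Let $L_1,\dots,L_m$ be chosen among the $M_j$, with repetitions allowed. The *iterated mean* $L$ on $X^m$ applies $L_m$ to the last variable, then $L_{m-1}$ to the preceding one, and so on. Variables on which a function does not depend can be omitted. By Fubini's theorem, $L$ is the usual product integral on bounded functions measurable for the product σ-field.

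For other functions the order of the means matters. The next lemma is our substitute for changing it.

**Lemma 3.** *Assume (C). Let $x\mapsto N(x)$ be any map from $X^m$ to $\mathbf N$ that does not depend on $x_i$. Then $L\{x:x_i\in N(x)\}=0$.*

Proof. Fix $x_1,\dots,x_{i-1}$. Then $N(x)=N_w$ depends only on $w=(x_{i+1},\dots,x_m)$. Let $\rho$ be the iterated mean on these variables, or a point mass if $i=m$. Put $h(x_i)=\rho\{w:x_i\in N_w\}$. By Lemma 1, $h\le\varepsilon+I_Y$ for some $Y\in\mathbf I$. Hence $L_ih\le\varepsilon$ for all $\varepsilon>0$. Thus $L_ih=0$ for every choice of the first $i-1$ variables. ∎

## 3) Reduction to the countable case.

For $x\in X^n$ put

$$J(x)=\max_{N\in\mathbf N}\#\{j:x_j\in N\}.$$

This number controls the jumps of the empirical process. Suppose that $A,A_k\in\mathbf F$ and $\mu(A\Delta A_k)\to0$. Every cluster point of the sequence $A\Delta A_k$ in $\{0,1\}^X$ belongs to $\mathbf N$. Hence, for large $k$, the set $A\Delta A_k$ contains $x_j$ for at most $J(x)$ indices. Also $P_j(A_k)\to P_j(A)$. Therefore, at every sample point,

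$$\limsup_k|Z_n(A)-Z_n(A_k)|\le J(\xi_1,\dots,\xi_n)/\sqrt n.\tag{2}$$

**Theorem 1.** *Under (C), the set $\{x\in X^n:J(x)\le2v\}$ has outer measure one for $P_1\times\dots\times P_n$.*

Proof. Put $q=2v+1$. We may assume $n\ge q$. Let $H$ be the set of $y\in X^q$ whose coordinates all lie in one member of $\mathbf N$. For $y\in H$ choose such a member $N(y)$. For $y\notin H$ put $N(y)=\emptyset$.

Fix $j_1<\dots<j_q$, and let $p$ be the mass of $H$ for the iteration of $M_{j_1},\dots,M_{j_q}$. We shall show that $p=0$.

Take an integer $r$ and variables $y_{i,s}$, with $1\le i\le q$ and $1\le s\le r$, in lexicographic order. Give $y_{i,s}$ the mean $M_{j_i}$, and let $L$ be the iterated mean on $X^{qr}$. For $\sigma\in\{1,\dots,r\}^q$ put

$$y_\sigma=(y_{1,\sigma_1},\dots,y_{q,\sigma_q}).$$

Let $T$ be the number of $\sigma$ such that $y_\sigma\in H$. Each of these events has mass $p$, so $LT=pr^q$.

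Let $B$ be the set where $y_{i,s}\in N(y_\sigma)$ for some $\sigma$, some $i$ and some $s\ne\sigma_i$. By Lemma 3 it is a finite union of sets of mass zero. Outside $B$, if $y_\sigma\in H$, then

$$\{(i,s):y_{i,s}\in N(y_\sigma)\}=\{(i,\sigma_i):1\le i\le q\}.$$

Different $\sigma$ counted by $T$ thus give different traces of $\mathbf N$ on a set of at most $qr$ points. Hence $T\le(qr+1)^{2v}$ outside $B$, and

$$p\,r^{2v+1}\le(qr+1)^{2v}.$$

Letting $r\to\infty$ gives $p=0$.

The set $\{J>2v\}$ is the finite union of the sets $\{(x_{j_1},\dots,x_{j_q})\in H\}$. It therefore has mass zero for the iteration of $M_1,\dots,M_n$. Any measurable set containing $\{J\le2v\}$ has iterated mass one, and that mass is its product measure. ∎

Remark. The number $2v$ cannot be lowered. If $\mu$ is Lebesgue measure and $\mathbf F$ consists of the sets with at most $v$ points, then $J=\min(n,2v)$ whenever the observations are distinct. Under his conditions, Le Cam obtains a reduction to a countable subclass with error of order $\log n/\sqrt n$. By (2), the error on the set of Theorem 1 is at most $2v/\sqrt n$.

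## 4) A bound for the coupling.

**Lemma 4.** *Suppose that a probability space carries observations $\xi=(\xi_1,\dots,\xi_n)$ and an independent uniform variable $U$. Then it carries a bridge on $\mathbf F$ such that*

$$\Pr{}^*\{\|Z_n-G_n\|_{\mathbf F}>\phi(v,n)+J(\xi)/\sqrt n\}\le\phi(v,n).$$

*The same holds on $\mathbf D$, with $\phi(10v,n)$ and $2J(\xi)$ in place of $\phi(v,n)$ and $J(\xi)$.*

Proof. Write $\phi=\phi(v,n)$. Let $\mathbf F_0=\{A_1,A_2,\dots\}\subset\mathbf F$ be dense for $\mu(A\Delta B)$. It is then dense for $\bar P(A\Delta B)$.

Strassen's theorem couples the first $m$ coordinates of the two processes so that the open set

$$O_m=\{(z,g):\max_{i\le m}|z_i-g_i|>\phi\}$$

has mass at most $\phi$. Complete these vectors by zeros. The resulting laws on $\mathbb R^\infty\times\mathbb R^\infty$ are tight. A weak limit has the correct marginals and gives mass at most $\phi$ to each $O_m$, hence to their increasing union.

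Disintegrating that limit, we construct $G_n$ on $\mathbf F_0$ as a measurable function of $(Z_n(A_i))_i$ and $U$, with

$$\Pr\{\|Z_n-G_n\|_{\mathbf F_0}>\phi\}\le\phi.$$

Since $E[G_n(A)-G_n(B)]^2\le\bar P(A\Delta B)$, fact (b) shows that almost all paths are uniformly continuous. Replace the others by zero and extend to $\mathbf F$ by continuity. This is a bridge, and (2) gives

$$\|Z_n-G_n\|_{\mathbf F}\le\|Z_n-G_n\|_{\mathbf F_0}+J(\xi)/\sqrt n.$$

For $\mathbf D$, use the differences of members of $\mathbf F_0$ and the inclusion

$$(A\setminus B)\Delta(A'\setminus B')\subset(A\Delta A')\cup(B\Delta B').\qquad∎$$

**Theorem 2.** *Let $\mathbf F$ have dimension at most $v$ and satisfy (C). For all $n$ and all $P_1,\dots,P_n$ dominated by $\mu$, there is a probability space carrying independent observations with these laws and a bridge for which (1) holds. The same is true on $\mathbf D$, with $\phi(10v,n)$ and $4v$ in place of $\phi(v,n)$ and $2v$.*

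Proof. Let $\Omega_0=\{J\le2v\}$. By Theorem 1, the formula

$$\Pr(K\cap\Omega_0)=(P_1\times\dots\times P_n)(K)$$

defines a probability on the trace σ-field. The coordinates remain independent with laws $P_j$. Apply Lemma 4 on $\Omega_0\times[0,1]$. ∎

## 5) Necessity of the condition.

In this section all $P_j$ equal $\mu$, and $\mu_n$ is the empirical measure. For a class $\mathbf S\subset\mathbf A$ define

$$e(\mathbf S)=\sup_{\mathcal E}\ \inf_Q\ \|Q-\mu\|_{\mathbf S}.$$

Here $\mathcal E$ runs through the finite measurable partitions of $X$, and $Q$ through the finitely supported probabilities that agree with $\mu$ on $\mathcal E$. This is the part of the error that no choice of probability space can remove.

**Theorem 3.** *Let $\mathbf S\subset\mathbf A$ be a V.C. class. Every sequence of independent observations from $\mu$ satisfies*

$$\liminf_n\|\mu_n-\mu\|_{\mathbf S}\ge e(\mathbf S)\quad\text{almost surely}.$$

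*On a suitable probability space, $\|\mu_n-\mu\|_{\mathbf S}\to e(\mathbf S)$ almost surely.*

Proof. Fix $\mathcal E$. Almost surely, for large $n$, one can reweight $\mu_n$ on the cells so that it agrees with $\mu$ on $\mathcal E$. This changes the mass of any set by at most $\sum_{E\in\mathcal E}|\mu_n(E)-\mu(E)|$, which tends to zero. Using a sequence of partitions that approaches the supremum gives the first assertion.

For the second, let $d$ be the dimension of $\mathbf S$. Consider $k$ independent variables with finitely supported laws $Q_1,\dots,Q_k$, whose average is $\bar Q$. Symmetrization and fact (a) give

$$E\|\mu_k-\bar Q\|_{\mathbf S}\le2\{2k^{-1}\log[2(k+1)^d]\}^{1/2}.$$

By the bounded difference inequality, for $k\ge k_0(d)$,

$$\Pr\{\|\mu_k-\bar Q\|_{\mathbf S}>k^{-1/4}\}\le\eta_k,\qquad\eta_k=\exp(-\sqrt k/2).\tag{3}$$

Put

$$\Omega_k=\{x\in X^k:\|\mu_k-\mu\|_{\mathbf S}\le e(\mathbf S)+2k^{-1/4}\},$$

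and let $K$ be a measurable cover of $\Omega_k$.

Given a bounded measurable $f$ and $\varepsilon>0$, there is a finitely supported $Q$ with

$$\|Q-\mu\|_{\mathbf S}\le e(\mathbf S)+k^{-1/4},\qquad\Big|\int f\,dQ-\int f\,d\mu\Big|\le\varepsilon.$$

To see this, take a partition on whose cells $f$ varies by at most $\varepsilon$. Replace the factors of $\mu^k$ by such measures one at a time, taking for $f$ the mass of the section of $K$ under the other current factors. Since also $\|\bar Q-\mu\|_{\mathbf S}\le e(\mathbf S)+k^{-1/4}$, inequality (3) gives

$$\mu^k(K)\ge(Q_1\times\dots\times Q_k)(K)-k\varepsilon\ge1-\eta_k-k\varepsilon.$$

Thus $\mu^k(K)\ge1-\eta_k$. Note that the $Q_j$ differ from one another, although the problem concerns a single law.

Restrict $\mu^k$ to $\Omega_k\cup K^c$, which has outer measure one. There $\Omega_k$ is an event, of probability at least $1-\eta_k$ when $k\ge k_0(d)$. Take the product of these spaces over $k$, and list the coordinates in successive blocks of lengths $1,2,3,\dots$.

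Almost surely the $k$-th block lies in $\Omega_k$ for all large $k$. The incomplete block among the first $n$ observations has $O(\sqrt n)$ terms. Hence $\limsup\|\mu_n-\mu\|_{\mathbf S}\le e(\mathbf S)$. ∎

**Theorem 4.** *For a V.C. class $\mathbf F\subset\mathbf A$ the following are equivalent.*

1) *Condition (C) holds.*

2) *Some probability space carries a sequence of independent observations from $\mu$, and bridges $G_n$, with $\|Z_n-G_n\|_{\mathbf D}\to0$ in outer probability.*

3) *Some sequence of independent observations from $\mu$ satisfies $\|\mu_n-\mu\|_{\mathbf D}\to0$ in outer probability.*

4) $e(\mathbf D)=0$.

Proof. Assume (C). Construct independent blocks of observations, of lengths $1,2,4,\dots$, each on its set $\{J\le2v\}$. Then $J(\xi_1,\dots,\xi_n)\le2v(1+\log_2n)$. Adjoining a uniform variable and applying Lemma 4 gives statement 2.

The variables $\|G_n\|_{\mathbf D}$ are finite and have a common law, so 2 implies 3. Convergence in outer probability gives almost sure convergence along a subsequence, so 3 implies 4 by Theorem 3.

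Finally, suppose that (C) fails, with $E\subset N_1\cup\dots\cup N_k$ and $\mu(E)>0$. Let $Q$ be finitely supported. Some $N_i$ has $Q(N_i)\ge Q(E)/k$. For every $\delta>0$ there are $A,B\in\mathbf F$ with $\mu(A\Delta B)<\delta$ and $Q(A\Delta B)=Q(N_i)$. One of $A\setminus B$ and $B\setminus A$ carries at least half of this mass. Hence

$$\|Q-\mu\|_{\mathbf D}\ge Q(E)/(2k).$$

The partition $\{E,E^c\}$ now shows that $e(\mathbf D)\ge\mu(E)/(2k)>0$. ∎

Any measurability hypothesis that yields the law of large numbers on $\mathbf D$ therefore implies (C). When (C) fails, Theorem 3 shows that the least attainable error on $\mathbf D$ is asymptotic to $e(\mathbf D)\sqrt n$.

If $\mathbf F$ is closed under intersections, then $\|\mu_n-\mu\|_{\mathbf D}\le2\|\mu_n-\mu\|_{\mathbf F}$, and (C) is also necessary for approximation on $\mathbf F$ alone. We do not claim this for general $\mathbf F$.

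**Example.** Statement 3 does not imply statement 2 if the observations must be the coordinates of the product space.

Let $\mu$ be Lebesgue measure on $[0,1]$ and let $V_m=[0,m^{-1/2}]$. List, in order type $\mathfrak c$, all pairs $(m,K)$ with $K\subset V_m^m$ compact and of positive measure. In the manner of Sierpiński, choose recursively a point of each $K$ whose coordinates are distinct and have not been used before. This can be done one coordinate at a time by Fubini's theorem, since a set of positive measure has cardinality $\mathfrak c$.

Let $\mathbf F$ consist of $\emptyset$ and the sets of coordinates of the chosen points. These finite sets are disjoint. Thus $\mathbf F$ has dimension one and $\mathbf D=\mathbf F$. A member with more than $m$ points lies in $V_m$. Almost surely, therefore, $\limsup\|\mu_n-\mu\|_{\mathbf F}\le m^{-1/2}$ for all $m$, with the measurable bound $\max\{m/n,\mu_n(V_m)\}$. The law of large numbers holds.

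Now take $m=\lfloor n^{2/3}/2\rfloor$. With probability tending to one, at least $m$ observations fall in $V_m$. Any measurable part of this event with positive measure contains a compact set of positive measure on which $m$ specified coordinates lie in $V_m$. Its projection on those coordinates contains a chosen point. Hence

$$\Pr{}^*\{\|Z_n\|_{\mathbf F}\ge m/\sqrt n\}\to1,$$

although $m/\sqrt n\to\infty$ and the bridge is zero.

## 6) Application of a theorem of Kuratowski.

We now ask when (C) can be omitted. Consider the statement:

**(U$_v$)** *For every completed Borel probability $\mu$ on a Polish space, every class of $\mu$-measurable sets of dimension at most $v$, every $n$ and all $P_j$ dominated by $\mu$, there are observations and a bridge satisfying (1).*

Call a set $Y$ *$v$-thin* if there is a class $\mathbf K$ of null sets, containing $\emptyset$ and of dimension at most $v$, such that each finite subset of $Y$ lies in a member of $\mathbf K$. Null sets are $v$-thin, and so are subsets of $v$-thin sets. On $[0,1]$ the term refers to Lebesgue measure.

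The class $\mathbf N$ may have dimension larger than $v$. The following lemma recovers the exact value.

**Lemma 5.** *Every vanishing difference of a class of dimension at most $v$ is a finite union of $v$-thin sets.*

Proof. Take a net $(A_i,B_i)$ in $\mathbf F^2$ such that $\mu(A_i\Delta B_i)\to0$ and $A_i\Delta B_i\to N$ pointwise. By (b), the closure of $\mathbf F$ in $L_1(\mu)$ is compact. Passing to a subnet, we may assume that $A_i\to A$ and $B_i\to B$ pointwise, and that $\mu(A_i\Delta T)\to0$ for some $T\in\mathbf A$. Then $\mu(B_i\Delta T)\to0$ too, and $N\subset(A\Delta T)\cup(B\Delta T)$. It suffices to treat $A\Delta T$.

For each finite $S\subset A\Delta T$, including the empty set, choose $C_k\in\mathbf F$ with

$$S\subset C_k\Delta T,\qquad\mu(C_k\Delta T)\le2^{-k}.$$

Let $K_S$ be a pointwise cluster point of the sets $C_k\Delta T$. It contains $S$. It lies in $\limsup_k(C_k\Delta T)$ and is therefore null.

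Every finite trace of $K_S$ is a trace of $\{C\Delta T:C\in\mathbf F\}$. Since $T$ is fixed, that class has dimension at most $v$. The sets $K_S\setminus K_\emptyset$ therefore also form a class of dimension at most $v$, and it contains $\emptyset$. Thus $(A\Delta T)\setminus K_\emptyset$ is $v$-thin. The rest of $A\Delta T$ is null. ∎

**Theorem 5.** *Statement (U$_v$) holds if and only if $[0,1]$ is not a finite union of $v$-thin sets. If it fails, there are a class of Lebesgue null sets of dimension at most $v$ and a constant $c>0$ such that, for uniform observations, $\|Z_n\|_{\mathbf F}\ge c\sqrt n$ for all $n$ and at every sample point.*

Proof. Suppose that $[0,1]$ is the union of $v$-thin sets $Y_1,\dots,Y_k$. We may take them disjoint. Let $\mathbf K_i$ be the corresponding classes and put

$$\mathbf F=\{K\cap Y_i:K\in\mathbf K_i,\ i\le k\}.$$

A set shattered by $\mathbf F$ lies in one $Y_i$. It is then shattered by $\mathbf K_i$, because $\emptyset\in\mathbf K_i$. Thus $\mathbf F$ has dimension at most $v$. Some member of $\mathbf F$ contains at least $n/k$ of any $n$ observations, so $\|Z_n\|_{\mathbf F}\ge\sqrt n/k$. The bridge is zero, and (1) fails for large $n$.

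Conversely, suppose that (U$_v$) fails. By Theorem 2, some class of dimension at most $v$ on a Polish space violates (C). By Lemma 5, some Borel set $E$ of positive measure is a finite union of $v$-thin sets. Take a Borel map from $[0,1]$ to $E$ that carries Lebesgue measure to $\mu(\cdot\mid E)$. Taking inverse images preserves null sets and does not increase dimension. Hence $[0,1]$ is a finite union of $v$-thin sets. ∎

We use the theorem of Kuratowski (1951) in the following form; see also Erdős, Hajnal, Máté and Rado (1984). Let $f$ assign a countable subset of $Y$ to each $v$-element subset of $Y$. Call a set $U$ of $v+1$ points *free* if $x\notin f(U\setminus\{x\})$ for all $x\in U$. Then every such $f$ has a free set if and only if $Y$ has cardinality at least $\aleph_{v+1}$.

A *Sierpiński set* is an uncountable subset of $[0,1]$ that meets every null set in a countable set.

**Theorem 6.** *Let $v\ge1$.*

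1) *If $\mathfrak c\le\aleph_v$, then (U$_v$) fails, even for a class of countable subsets of $[0,1]$.*

2) *If there is a Sierpiński set of cardinality $\aleph_{v+1}$, then (U$_v$) holds.*

*In particular, if there is a Sierpiński set of cardinality $\mathfrak c$, then (U$_v$) is equivalent to $\mathfrak c>\aleph_v$.*

Proof. For the first statement take $f$ on $[0,1]$ with no free set. Let $\mathbf K$ consist of the countable sets $K$ such that $f(R)\subset K$ for all $v$-element sets $R\subset K$. It contains $\emptyset$, and every finite set lies in a member.

Given a set $U$ of $v+1$ points, there is $x\in U$ with $x\in f(U\setminus\{x\})$. Then $U\setminus\{x\}$ is not a trace of $\mathbf K$ on $U$. Thus $\mathbf K$ has dimension at most $v$, while $\|Z_n\|_{\mathbf K}=\sqrt n$ identically.

For the second statement, suppose that $[0,1]$ is a finite union of $v$-thin sets. One of them meets the Sierpiński set in a set $Y$ of cardinality $\aleph_{v+1}$. For finite $S\subset Y$ choose $K_S\supset S$ in the corresponding class $\mathbf K$, and put

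$$f(R)=Y\cap\bigcup_{S\subset R}K_S.$$

This set is countable, so $f$ has a free set $U$. If $S\subset U$ and $x\in U\setminus S$, then $S\subset U\setminus\{x\}$, and hence $x\notin K_S$. Thus $K_S\cap U=S$ for all $S\subset U$, and $\mathbf K$ shatters $v+1$ points. This contradiction and Theorem 5 give (U$_v$). ∎

Remark. The combinatorics in this last proof is not new. The dimension bound for covers by countable sets is Remark 3.7 of Bays, Ben-Neria, Kaplan and Simon (2022), and the use of closed sets follows their Theorem 3.8. See also Ben-Neria, Kaplan and Peterzil (2025). Free sets were given a probabilistic reading by Freiling (1986), and the cardinals $\aleph_v$ enter a different learning problem in Ben-David et al. (2019). What is added here is the passage from such covers to Gaussian approximation on arbitrary classes.

Adding $\kappa$ random reals to a model of the generalized continuum hypothesis, with $\kappa$ uncountable and regular, preserves cardinals and produces a Sierpiński set of cardinality $\mathfrak c=\kappa$ (see Kunen (1984)). For $\kappa=\aleph_m$, statement (U$_v$) then holds exactly when $v<m$. For $\kappa=\aleph_{\omega+1}$ it holds for all $v$.

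The size of $\mathfrak c$ alone does not decide the matter. Under Martin's axiom the example of Durst and Dudley survives, as Pestov (2011) observes, and (U$_1$) fails.

## 7) One probability space for all classes.

The space constructed in Theorem 2 depends on $\mathbf F$. This dependence disappears under a classical hypothesis, equiconsistent with a measurable cardinal (Solovay (1971)).

**Theorem 7.** *Suppose that Lebesgue measure has a countably additive extension $\nu$ to all subsets of $[0,1]$. Then there is one probability space, with a sequence of independent uniform observations, on which the following holds for every $v$ and every class $\mathbf F$ of Lebesgue measurable sets of dimension at most $v$. For each $n$, the norm $\|Z_n\|_{\mathbf F}$ is measurable and there is a bridge satisfying (1).*

Proof. Let $M$ be integration for $\nu$. Its iterates $M^n$ are countably additive on all subsets of $[0,1]^n$, by monotone convergence.

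We first show that Lemma 3 holds for these means whenever the sets $N(x)$ are Lebesgue null. The argument is Kunen's; see Fremlin (2008), 543C. In the notation of that lemma, cover $N_w$ by an open set $O_w$ of measure less than $\varepsilon$. Then

$$\{(x,w):x\in O_w\}=\bigcup_V V\times\{w:V\subset O_w\},$$

where $V$ runs through a countable base. This set is product measurable, and $\rho$ is now countably additive. By Fubini's theorem, $h$ has a Lebesgue measurable majorant with integral at most $\varepsilon$. Hence $Mh=0$.

Next let $Y$ be $v$-thin, with class $\mathbf K$. For $x\in[0,1]^{v+1}$ and $R\subset\{1,\dots,v+1\}$, choose $K_R(x)\in\mathbf K$ that contains $Y\cap\{x_i:i\in R\}$ and depends only on the coordinates in $R$. Outside a set of mass zero, $x_i\notin K_R(x)$ whenever $i\notin R$. Any remaining point of $Y^{v+1}$ would give $v+1$ distinct shattered points. Hence $\nu(Y)^{v+1}=0$.

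By Lemma 5, the mean $M$ thus has the properties stated in Lemma 2 for all V.C. classes at once. The proof of Theorem 1 gives $M^n\{J>2v\}=0$ for each of them.

The $M^n$ define a finitely additive probability on the subsets of $[0,1]^\infty$ that depend on finitely many coordinates. It is countably additive, by the argument of Ionescu Tulcea. Indeed, suppose that a decreasing sequence of such sets has masses bounded away from zero. By monotone convergence, the same is true of their sections at some $x_1$. Repeating this selects a point that lies in all the sets.

Extend this probability to the generated σ-field and adjoin an independent uniform variable. Every function of finitely many observations is measurable, and Lemma 4 gives (1). ∎

The hypothesis of Theorem 7 is also necessary for its conclusion. For any $W\subset[0,1]$, let $\mathbf F$ consist of $\emptyset$ and the singletons in $W$. Then $\|Z_1\|_{\mathbf F}=I_W(\xi_1)$. If all these norms are measurable, the law of $\xi_1$ extends Lebesgue measure to all sets.

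## References

1) **Assouad, P.** (1983). "Densité et dimension". *Ann. Inst. Fourier* vol **33**, no. 3, pp. 233-282.

2) **Bays, M., Ben-Neria, O., Kaplan, I. and Simon, P.** (2022). "On large externally definable sets in NIP". arXiv:2205.11792.

3) **Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A.** (2019). "Learnability can be undecidable". *Nature Machine Intelligence* vol **1**, pp. 44-48.

4) **Ben-Neria, O., Kaplan, I. and Peterzil, G.** (2025). "Cofinal families of finite VC-dimension". Preprint.

5) **Dudley, R.M.** (1978). "Central limit theorems for empirical measures". *Ann. Prob.* vol **6**, pp. 899-929.

6) **Durst, M. and Dudley, R.M.** (1980). "Empirical processes, Vapnik-Chervonenkis classes and Poisson processes". *Probab. Math. Statist.* vol **1**, pp. 109-115.

7) **Erdős, P., Hajnal, A., Máté, A. and Rado, R.** (1984). *Combinatorial Set Theory: Partition Relations for Cardinals.* North-Holland.

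8) **Freiling, C.** (1986). "Axioms of symmetry: throwing darts at the real number line". *J. Symbolic Logic* vol **51**, pp. 190-200.

9) **Fremlin, D.H.** (2008). *Measure Theory,* vol 5. Torres Fremlin.

10) **Gupta, D.** (2026). "Null measurability at the symmetrization interface in VC learning". arXiv:2604.25028.

11) **Haussler, D. and Welzl, E.** (1987). "ε-nets and simplex range queries". *Discrete Comput. Geom.* vol **2**, pp. 127-151.

12) **Hrushovski, E., Pillay, A. and Simon, P.** (2013). "Generically stable and smooth measures in NIP theories". *Trans. Amer. Math. Soc.* vol **365**, pp. 2341-2366.

13) **Krapp, L.S. and Wirth, L.** (2024). "Measurability in the fundamental theorem of statistical learning". arXiv:2410.10243.

14) **Kunen, K.** (1984). "Random and Cohen reals". *Handbook of Set-Theoretic Topology,* pp. 887-911. North-Holland.

15) **Kuratowski, K.** (1951). "Sur une caractérisation des alephs". *Fund. Math.* vol **38**, pp. 14-17.

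16) **Le Cam, L.** (1988). "On the Prokhorov distance between the empirical process and the associated Gaussian bridge". Technical Report No. 170, Department of Statistics, University of California, Berkeley.

17) **Massart, P.** (1986). "Rates of convergence in the central limit theorem for empirical processes". *Ann. Inst. Henri Poincaré* vol **22**, pp. 381-423.

18) **Pestov, V.** (2011). "PAC learnability versus VC dimension: a footnote to a basic result of statistical learning". arXiv:1104.2097.

19) **Sauer, N.** (1972). "On the density of families of sets". *J. Combin. Theory Ser. A* vol **13**, pp. 145-147.

20) **Solovay, R.M.** (1971). "Real-valued measurable cardinals". *Proc. Sympos. Pure Math.* vol **13**, part 1, pp. 397-428.

21) **Talagrand, M.** (1987a). "Measurability problems for empirical processes". *Ann. Prob.* vol **15**, pp. 204-212.

22) **Talagrand, M.** (1987b). "The Glivenko-Cantelli problem". *Ann. Prob.* vol **15**, pp. 837-870.
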